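# Exact Verification of Fairness Properties via Transcendence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers for fairness specifications approximate probabilities until they can be separated from a threshold. If a model lies exactly on the threshold, this process need not end. We close this gap for loop-free piecewise-affine programs with truncated Gaussian inputs, a class that contains ReLU networks of any depth and dimension. Our algorithm is deterministic, always terminates, and decides every Boolean combination of rational inequalities between conditional probabilities. It rests on a rigidity theorem: two bounded polytopes with algebraic vertices have the same Gaussian measure if and only if they become equal after adding pieces that are congruent under orthogonal maps. We also show that detecting an exact tie is $\mathsf{C_=P}$-complete, and we prove an explicit lower bound on every nonzero margin.

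## 1 Introduction

A fairness specification compares probabilities, such as the rates at which a classifier accepts members of two groups. Given the classifier and a probabilistic model of the population, a verifier should say whether the comparison holds. FairSquare [Albarghouthi et al. 2017] approaches this problem by numerical integration. VeriFair [Bastani et al. 2019] approaches it by sampling, and scales much further.

Neither is a decision procedure. Bastani et al. prove termination only when no inequality in the specification holds with equality. They argue that every verifier needs this assumption unless it evaluates the probabilities exactly. For Gaussian population models, exact evaluation looks hopeless, since the probabilities are high-dimensional integrals with no elementary closed form. Approximation also cannot establish that the assumption has failed. When a run times out, the user does not learn whether more time would help.

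Our goal is to decide every instance, including the ties. We consider loop-free programs with affine assignments and guards, whose Gaussian draws are truncated to bounded intervals of any width. Each inequality then concerns the sign of an integral
$$G(\Psi)=\int_{\mathbb R^d}\Psi(x)\,e^{-|x|^2/2}\,dx,$$
where $\Psi$ is an integer combination of indicator functions of polytopes.

Our approach is to attach to $\Psi$ a finite combinatorial object, its *signature*, which is computed in rational arithmetic. We prove that
$$G(\Psi)=0\iff\operatorname{sig}\Psi=0.\tag{1}$$
The implication from right to left is elementary geometry. The converse is a transcendence theorem, and says that Gaussian probabilities of polytopes never coincide by accident. For ordinary volume, Dehn [1901] showed that polytopes of equal measure need not be related by cutting and pasting. Equation (1) shows that for Gaussian measure and algebraic vertices they always are, in every dimension.

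To our knowledge, this gives the first decision procedure for probability thresholds in programs that branch on arbitrary affine combinations of truncated Gaussian variables. Our contributions are:

- We give a verification algorithm based on signatures, and determine all linear relations over $\overline{\mathbb Q}$ among the integrals $G$ of bounded algebraic polytopes (Section 4).
- We prove that the algorithm is always correct and always terminates, with an explicit bound on nonzero margins. For a fixed model, it takes time polynomial in the number of digits of the threshold (Section 5.1).
- We characterize ties geometrically, and show that detecting them is $\mathsf{C_=P}$-complete (Sections 5.2 and 5.3).
- We extend decidability to uniform, exponential and Laplace draws. For untruncated Gaussians we prove a partial, nonconstructive result, which covers decision trees (Section 6).

## 2 Motivating Example

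Suppose applicants have two independent standard normal features $x,y$, each truncated to $[-3,3]$. A majority applicant is accepted if $0\le x\le1$ and $0\le y\le2$. A minority applicant is sent with probability $p$ to a reviewer who accepts if $|y|\le2x\le2$. Otherwise, the applicant is sent to a reviewer who accepts if $2|y|\le x\le2$. We want to check the demographic parity specification
$$\mu_{\min}/\mu_{\mathrm{maj}}\ge c,$$
where $p$ and $c$ are rational.

Consider a right triangle with an acute vertex at the origin. Let $J_{(\alpha,\beta)}$ be its Gaussian integral, where $\sqrt\alpha$ is the length of the leg leaving the origin and $\sqrt\beta$ is the length of the other leg. Each acceptance region splits into two such triangles, so
$$\frac{\mu_{\min}}{\mu_{\mathrm{maj}}}-c=\frac{(2p-c)\,J_{(1,4)}+(2-2p-c)\,J_{(4,1)}}{J_{(1,4)}+J_{(4,1)}}.$$

If $p=1/2$ and $c=1$, both coefficients vanish and the specification holds with equality. No confidence interval around the ratio will establish this, but our algorithm reads it off the coefficients.

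For any other $p$ and $c$, the algorithm evaluates the numerator to increasing precision. This terminates only if the numerator is nonzero, so we need to know that $J_{(1,4)}/J_{(4,1)}$ is irrational. For a neural network, the triangles become exponentially many signed simplices in high dimension. We must then exclude every rational relation among their integrals, and bound how close to zero a combination can be.

## 3 Problem Formulation

### 3.1 Verification Algorithm Inputs

***Programs.*** We treat the population model, the conditioning and the classifier as one program.

**Definition 3.1.** A *bounded Gaussian program* first makes finitely many independent draws. Each is a coin with rational bias, or a standard normal truncated to a bounded interval with rational endpoints. The program then runs a loop-free body and returns a bit. The body consists of affine assignments, conditionals and `observe` statements. Guards are affine inequalities, and all coefficients are rational.

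We assume that the observations pass with positive probability. The program defines a Bernoulli variable $Z$, its output conditioned on the observations, with mean $\mu_Z$. Affine assignments provide means, scales and correlations. The class contains decision trees, linear classifiers and ReLU networks. These may be composed with Gaussian mixtures, linear Gaussian Bayes nets or ReLU decoders whose noise is truncated.

***Specification language.*** We use the language of Bastani et al. [2019], with rational constants $c$:
$$X::=\mu_Z\mid c\mid X+X\mid -X\mid X\cdot X\mid X^{-1},\qquad Y::=X\ge0\mid Y\wedge Y\mid Y\vee Y\mid\neg Y.$$
It expresses demographic parity, equal opportunity and path-specific causal fairness. The values $[\![X]\!]$ and $[\![Y]\!]$ are the usual ones, and are *undefined* if zero is inverted anywhere in the expression.

***Size.*** We write $b$ for the total bit length of the constants in $Y$. We write $s$ for the size of the rest of the instance, including the programs.

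### 3.2 Exact Verification

The verifier must return $[\![Y]\!]\in\{\textsf{true},\textsf{false},\textsf{undefined}\}$ on every instance.

**Definition 3.2.** An instance has a *tie* if it contains $X\ge0$ or $X^{-1}$ with $[\![X]\!]=0$.

The instances without ties are those that Bastani et al. call well-defined.

## 4 Verification Algorithm

### 4.1 High-Level Algorithm

A *step function* on $\mathbb R^d$ is a finite sum $\Psi=\sum_\tau n_\tau\mathbf 1_{K_\tau}$, where the $n_\tau$ are integers and the $K_\tau$ are bounded convex polytopes. A step function on $\mathbb R^0$ is just an integer.

The algorithm writes each expression $X$ as a ratio $G(\Psi_X)/G(\Phi_X)$. It expands each integral in a family of numbers $J_w$, and calls the list of coefficients the signature. If the signature is nonzero, it finds the sign numerically.

**Algorithm 1.**
```
procedure VERIFY(Y)
    for each subexpression X^(-1) of Y, innermost first
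        if SIGN(Ψ_X) = 0 then return undefined
    replace each atom X ≥ 0 by the truth value of SIGN(Ψ_X)·SIGN(Φ_X) ≥ 0
    return the value of the resulting Boolean formula

procedure SIGN(Ψ)
    compute sig Ψ = Σ κ_w [w]
    if every κ_w is 0 then return 0
    for L = 1, 2, 4, ...
        E ← an approximation of Σ κ_w J_w with error at most 2^(-L)
        if |E| > 2^(-L) then return the sign of E
```

### 4.2 From Specifications to Polytopes

A *path* $\tau$ of a program fixes all coins and the outcome of each guard that is reached. Up to a null set, the Gaussian draws that follow $\tau$ form a rational polytope $K_\tau$. Let $n_\tau$ be the probability of the coin outcomes, multiplied by the product of the denominators of all coin biases.

For $X=\mu_Z$, let $\Phi_X$ be the sum of $n_\tau\mathbf 1_{K_\tau}$ over the paths that pass all observations. Let $\Psi_X$ be the part of this sum from paths that return 1. The remaining cases follow the rules below, where $(\Psi\otimes\Psi')(x,x')=\Psi(x)\Psi'(x')$.

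| Expression | Numerator | Denominator |
|---|---|---|
| $p/q$ | $p$ | $q$ |
| $X+X'$ | $\Psi_X\otimes\Phi_{X'}+\Phi_X\otimes\Psi_{X'}$ | $\Phi_X\otimes\Phi_{X'}$ |
| $-X$ | $-\Psi_X$ | $\Phi_X$ |
| $X\cdot X'$ | $\Psi_X\otimes\Psi_{X'}$ | $\Phi_X\otimes\Phi_{X'}$ |
| $X^{-1}$ | $\Phi_X$ | $\Psi_X$ |

**Lemma 4.1.** *If $[\![X]\!]$ is defined, then $G(\Phi_X)\ne0$ and $[\![X]\!]=G(\Psi_X)/G(\Phi_X)$. For every $X$, the terms of $\Psi_X$ and $\Phi_X$ are indexed by strings of length $\mathrm{poly}(s)$, and each is computable from its index in polynomial time. Each polytope is given by inequalities of total size $\mathrm{poly}(s)$. Each weight has at most $b+\mathrm{poly}(s)$ bits.*

The proof is in Appendix A.1.

### 4.3 Signatures

A *word* is a finite, possibly empty, sequence $w=(\alpha_1,\dots,\alpha_k)$ of positive reals. Let
$$T_k=\{u\in\mathbb R^k:1\ge u_1\ge\dots\ge u_k\ge0\}.$$
The *orthoscheme* $O_w$ is the image of $T_k$ under $u_j\mapsto\sqrt{\alpha_j}\,u_j$. It generalizes the right triangles of Section 2. Its Gaussian integral is
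$$J_w=\rho_w\int_{T_k}\exp\Big(-\tfrac12\sum_j\alpha_ju_j^2\Big)\,du,\qquad\rho_w=\sqrt{\alpha_1\cdots\alpha_k}.$$
For the empty word, $J_w=1$.

Let $K\subset\mathbb R^d$ be a full-dimensional convex polytope. A *flag* is a chain $\varphi=(F_0,\dots,F_d)$ in which $F_0=K$ and each $F_j$ is a facet of $F_{j-1}$. Let $o_j$ be the point of the affine hull $\operatorname{aff}F_j$ nearest the origin, so $o_0=0$.

Inside $\operatorname{aff}F_{j-1}$, consider the hyperplane $\operatorname{aff}F_j$. Put $\sigma_j=1$ if $o_{j-1}$ lies strictly on the same side of it as $F_{j-1}$. Put $\sigma_j=-1$ if $o_{j-1}$ lies strictly on the other side, and $\sigma_j=0$ otherwise. The *sign* of the flag is $\sigma(\varphi)=\prod_j\sigma_j$. If the sign is nonzero, the flag has a word $w(\varphi)$, with letters $\alpha_j=|o_j-o_{j-1}|^2$.

The *signature* of $K$ is the formal sum of words
$$\operatorname{sig}K=\sum_{\varphi:\ \sigma(\varphi)\neq0}\sigma(\varphi)\,[w(\varphi)].$$
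Polytopes that are not full-dimensional have signature 0. We extend the definition linearly to step functions.

**Lemma 4.2.** *If $\sigma(\varphi)\neq0$, then $O(\varphi)=\operatorname{conv}(o_0,\dots,o_d)$ is the image of $O_{w(\varphi)}$ under an orthogonal map. Moreover, $\mathbf 1_K=\sum_\varphi\sigma(\varphi)\mathbf 1_{O(\varphi)}$ almost everywhere. Hence, if $\operatorname{sig}\Psi=\sum_w\kappa_w[w]$, then $G(\Psi)=\sum_w\kappa_wJ_w$.*

This decomposition is classical, and Appendix A.2 proves the form we need. If $K$ is rational, then so are the points $o_j$, the letters $\alpha_j$, and $\rho_w=|\det(o_1,\dots,o_d)|$.

### 4.4 Independence of Orthoscheme Integrals

Lemma 4.2 shows that SIGN is right whenever it returns. The next theorem gives the other direction of (1).

**Theorem 4.3.** *Let $r$ range over the real algebraic numbers, and let $w$ range over the words with algebraic letters. The numbers $e^rJ_w$ are linearly independent over $\overline{\mathbb Q}$.*

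The proof is in Appendix A.3. If we dilate $O_w$ by a factor $t$, its integral becomes an iterated integral in $t$, and differentiation removes the first letter of $w$. This yields a triangular system of differential equations. Its solutions give $E$-functions in the sense of Siegel, whose values obey no relations beyond those of the functions themselves. Triangularity lets us show that the functions obey no linear relations at all.

## 5 Theoretical Guarantees

### 5.1 Termination, Soundness and Precision

Theorem 4.3 implies termination but gives no running time. For that we prove a quantitative version.

**Theorem 5.1.** *There is a bound*
$$N=2^{\mathrm{poly}(s)}\,b+2^{2^{\mathrm{poly}(s)}}$$
*with the following property. For every subexpression $X$, each of $G(\Psi_X)$, $G(\Phi_X)$ and (when defined) $[\![X]\!]$ is either zero or at least $2^{-N}$ in absolute value.*

The proof is in Appendix A.4. It uses Siegel's method directly and does not rely on Theorem 4.3. The step that needs care is a zero estimate that is uniform in the instance, and this again comes from triangularity.

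**Theorem 5.2.** *On every instance built from bounded Gaussian programs, Algorithm 1 returns $[\![Y]\!]$ in time polynomial in $N$.*

The proof is in Appendix A.5. Thus, exact verification takes at most doubly exponential time. If only the constants of $Y$ vary, the time is polynomial in their length, however close they are to the true values.

### 5.2 The Structure of Ties

**Theorem 5.3.** *Let $K,K'\subset\mathbb R^d$ be finite unions of bounded convex polytopes with algebraic vertices. The following are equivalent.*

1. *$K$ and $K'$ have the same standard Gaussian measure.*
2. *$\mathbf 1_K$ and $\mathbf 1_{K'}$ have the same signature.*
3. *There are simplices $A_1,\dots,A_r$ and orthogonal maps $g_1,\dots,g_r$ such that, almost everywhere,*
$$\mathbf 1_K+\sum_i\mathbf 1_{g_iA_i}=\mathbf 1_{K'}+\sum_i\mathbf 1_{A_i}.$$
4. *$K$ and $K'$ have the same measure under every locally integrable density that depends only on $|x|$.*

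The proof is in Appendix A.6. In particular, the Gaussian measure of $K$ determines its volume, and the volume of its intersection with every ball centered at the origin.

For verification, the same argument shows that every tie has a finite proof that uses only additivity and orthogonal symmetry. Also, if $[\![X]\!]=c$ is algebraic, then Theorem 4.3 gives $\operatorname{sig}\Psi_X=c\operatorname{sig}\Phi_X$. So every defined expression is rational or transcendental, and the signatures tell us which.

### 5.3 The Complexity of Ties

A $\mathsf{GapP}$ function is a sum, over all strings of some polynomial length, of integers computable in polynomial time. The class $\mathsf{C_=P}\subseteq\mathsf{PSPACE}$ consists of the zero sets of such functions [Fenner et al. 1994].

**Theorem 5.4.** *Deciding whether an instance has a tie is $\mathsf{C_=P}$-complete. Hardness holds already for $\mu_Z-\mu_{Z'}\ge0$, where $Z$ and $Z'$ are thresholded ReLU networks.*

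The proof is in Appendix A.7. Detecting a tie between Gaussian integrals is therefore exactly as hard as testing whether two Boolean formulas have equally many satisfying assignments.

## 6 Discussion

***Other distributions.*** The factors $e^r$ in Theorem 4.3 let us treat a larger language.

**Theorem 6.1.** *Exact verification remains decidable if programs may also draw from the uniform distribution on $[0,1]$ and from the untruncated exponential distribution of rate 1.*

The proof is in Appendix A.8. Together with coins and affine maps, these draws give histograms and Laplace distributions. Also, $e^{-\varepsilon}$ is the probability that an exponential draw exceeds $\varepsilon$. Hence, for rational $\varepsilon$ and $\delta$, we can decide $(\varepsilon,\delta)$-differential privacy for mechanisms in this language with finitely many inputs and outputs.

***Untruncated Gaussians.*** Without truncation, the expansion also involves $\pi$ and solid angles of cones, about which Theorem 4.3 says nothing. We can still handle any fixed finite set of such constants. Call the *direction* of a nonconstant guard on a path its normal vector, as a function of the Gaussian draws, up to scaling.

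**Theorem 6.2.** *Replace the truncated normals in Definition 3.1 by untruncated ones. Exact verification is decidable for each of the following classes of programs:*

1. *programs in any dimension all of whose guards have coordinate directions;*
2. *for any fixed $d$ and finite set $\mathcal N\subset\mathbb Q^d$, programs with $d$ Gaussian draws all of whose guards have directions in $\mathcal N$.*

The proof is in Appendix A.9. The first class contains decision trees and forests over mixtures of product Gaussians. The second covers any ReLU network with fixed weights and input scales, where the biases, input means and specification are arbitrary. The theorem is nonconstructive: the algorithm contains a finite list of polynomials that we prove exists but cannot compute.

***Blackbox verification.*** Theorem 5.1 also gives a sampler a point at which it can stop. Apply the rules of Section 4.2 to numbers, starting from the pairs $(\mu_Z,1)$. This gives $2^{b+\mathrm{poly}(s)}$-Lipschitz polynomials in the means. Their values are $G(\Psi_X)$ and $G(\Phi_X)$, divided by a positive number that is at most $2^{\mathrm{poly}(s)}$. By Hoeffding's inequality, $2^{O(N)}\log(2/\Delta)$ samples of each $Z$ decide any instance, ties included, with error probability at most $\Delta$. The sampler needs only a bound on the size of the programs.

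***Limitations.*** We have not implemented the algorithm. It enumerates paths and flags, so it will not compete with sampling when the margin is large. It does not cover loops, smooth activations or products of continuous random variables. We leave open the general untruncated problem, which includes testing equalities between volumes of spherical polytopes. We also leave open the exact complexity of computing signs, which is $\mathsf{PP}$-hard by the reduction in Appendix A.7.

## 7 Related Work

***Verifying fairness.*** The work closest to ours is that of Albarghouthi et al. [2017] and Bastani et al. [2019]. Boetius et al. [2025] give a branch-and-bound verifier for neural networks. These methods refine bounds on probabilities, and their termination guarantees exclude ties. Symbolic inference [Gehr et al. 2016] produces exact expressions, but these may contain unevaluated integrals and come with no complete zero test.

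***Decidability for continuous probabilistic systems.*** Aziz et al. [2000] use the Lindemann–Weierstrass theorem to decide threshold properties of continuous-time Markov chains. We follow their pattern of a symbolic zero test followed by numerical evaluation. Barthe et al. [2020] decide differential privacy for a class of programs with Laplace noise, where the integrals have closed forms. Bhusal et al. [2025] note that this method does not extend to Gaussians. They obtain decidability except at finitely many values of $\delta$, which are the ties. Theorem 6.1 removes that exception when the Gaussian noise is truncated.

***Transcendence.*** The method of Appendix A.4 is due to Siegel [1949] and Shidlovskii [1989]. Bertrand and Beukers [1985] prove zero estimates for general differential systems. Theorem 4.3 uses the refinement of the Siegel–Shidlovskii theorem by Beukers [2006]. Our proof of functional independence adapts the standard argument for iterated integrals (see Deneufchâtel et al. [2011]), and ends with Liouville's argument that the error function is not elementary.

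Fischler and Rivoal [2019] give an algorithm that finds all algebraic relations among values of given $E$-functions. Combined with our reduction to $E$-functions, it would give another proof of decidability. It would not by itself give the explicit independent family, Theorem 5.3, or the complexity bounds.

***Dissections and periods.*** Signed decomposition into orthoschemes is a standard tool in the theory of dissections [Hadwiger 1957]. Its planar case has long been used to compute bivariate normal probabilities [Nicholson 1943]. Kontsevich and Zagier [2001] conjecture that all equalities between periods follow from the formal rules of integration, and they also consider exponential periods. Theorem 5.3 is an unconditional statement of this kind for Gaussian integrals over polytopes.

## 8 Conclusion

For piecewise-affine programs with truncated Gaussian inputs, fairness verification needs no assumption about the margin. Every tie comes from a finite geometric identity and can be detected by counting. Every other instance has a margin that is bounded below in terms of its size. The main remaining question is whether truncation can be removed in general.

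## A Proofs of Theoretical Results

### A.1 Proof of Lemma 4.1

Along a path, every variable is an affine function of the Gaussian draws. Each assignment runs at most once, so the coefficients have polynomial size. A guard that reduces to a constant is evaluated directly. Any other guard defines a halfspace, and its strictness affects only a null set. Together with the truncation intervals, these halfspaces define $K_\tau$.

The normalizing constants cancel in a conditional probability, so $\mu_Z=G(\Psi_{\mu_Z})/G(\Phi_{\mu_Z})$. Since $G(\Psi\otimes\Psi')=G(\Psi)G(\Psi')$, the table is ordinary arithmetic of fractions. The first claim follows by induction.

A term of $\Psi_X$ or $\Phi_X$ is specified by one path for each occurrence of a mean, and at most one bit for each addition. Its polytope is the product of the chosen path polytopes. Its weight is, up to sign, a product with one factor for each leaf of $X$. This gives the size bounds. ∎

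### A.2 Proof of Lemma 4.2

We prove a statement that also covers unbounded polyhedra. Let $K\subset\mathbb R^d$ be a full-dimensional convex polyhedron. Define signs and words as before for *partial flags* $\varphi=(F_0,\dots,F_k)$, where $0\le k\le d$. Write $\operatorname{rec}F$ for the recession cone of $F$.

The vector $o_j-o_{j-1}$ is parallel to $F_{j-1}$ and orthogonal to $F_j$. These vectors are therefore mutually orthogonal, and they are nonzero when $\sigma(\varphi)\ne0$. In that case, $\operatorname{conv}(o_0,\dots,o_k)$ is an orthogonal copy of $O_{w(\varphi)}$, and it spans the orthogonal complement of the direction space of $F_k$. We claim that, almost everywhere,
$$\mathbf 1_K=\sum_{\varphi=(F_0,\dots,F_k)}\sigma(\varphi)\,\mathbf 1_{\operatorname{conv}(o_0,\dots,o_k)+\operatorname{rec}F_k}.\tag{2}$$

For almost every $x$, the function $r\mapsto\mathbf 1_K(rx)$ on $[1,\infty)$ starts at $\mathbf 1_K(x)$ and is eventually $\mathbf 1_{\operatorname{rec}K}(x)$. It changes only where the ray crosses the relative interior of a facet $F$ whose hyperplane misses the origin. There it decreases by the sign $\sigma_F$ of the partial flag $(K,F)$. The ray meets $F$ exactly when $x\in(0,1]\cdot F$. Thus, almost everywhere,
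$$\mathbf 1_K=\mathbf 1_{\operatorname{rec}K}+\sum_F\sigma_F\,\mathbf 1_{(0,1]\cdot F}.$$

Now use induction on $d$, the case $d=0$ being trivial. For each facet with $\sigma_F\neq0$, apply (2) to $F-o_1$ in the space $o_1^\perp$. This writes $\mathbf 1_F$ as a signed sum of indicators of sets $\operatorname{conv}(o_1,\dots,o_k)+\operatorname{rec}F_k$, almost everywhere in $\operatorname{aff}F$. The operation $S\mapsto(0,1]\cdot S$ preserves such identities. Up to a null set, it sends each of these sets to $\operatorname{conv}(o_0,\dots,o_k)+\operatorname{rec}F_k$. This proves (2).

If $K$ is bounded, the terms with $k<d$ are supported on null sets, and the lemma follows. ∎

### A.3 Proof of Theorem 4.3

An *index* is a pair $i=(\lambda,w)$, where $\lambda$ is real and $w=(\alpha_1,\dots,\alpha_k)$ is a word. We write $\lambda_i=\lambda$ and $k_i=k$. If $k\ge1$, the *successor* of $i$ is
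$$i^+=(\lambda+\alpha_1,(\alpha_2,\dots,\alpha_k)).$$
A set of indices is *closed* if it contains the successors of its members. Every finite set lies in a finite closed set. We always order a closed set so that longer words come later.

Define
$$f_i(z)=\int_{T_k}\exp\Big(-\frac z2\Big(\lambda+\sum_j\alpha_ju_j^2\Big)\Big)du,\qquad y_i(t)=t^kf_i(t^2).$$
Then $f_i(1)=e^{-\lambda/2}J_w/\rho_w$. For $t>0$, rescaling gives
$$y_i(t)=e^{-\lambda t^2/2}\int_{t\ge u_1\ge\dots\ge u_k\ge0}\prod_je^{-\alpha_ju_j^2/2}\,du.$$
Put $\theta=2z\,\frac d{dz}$. Differentiating, we obtain
$$y_i'=-\lambda_ity_i+y_{i^+},\qquad\theta f_i=-(k_i+\lambda_iz)f_i+f_{i^+},\tag{3}$$
where the last terms are absent if $k_i=0$.

**Lemma A.1.** *The functions $f_i$ are linearly independent over $\mathbb C(z)$.*

*Proof.* Otherwise, there is a nontrivial relation $\sum_ia_iy_i=0$ over a finite closed set, with $a_i\in\mathbb C(t)$. Choose one whose last index $i_*$ with nonzero coefficient is as early as possible. Normalize it so that $a_{i_*}=1$, and write $i_*=(\lambda_*,w_*)$.

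Apply $\frac d{dt}+\lambda_*t$. By (3), we obtain a relation with coefficients
$$a_i'+(\lambda_*-\lambda_i)\,t\,a_i+\sum_{j:\,j^+=i}a_j.\tag{4}$$
These vanish for $i\ge i_*$. By minimality, they all vanish.

If $k_i=k_{i_*}$, the sum in (4) is zero. The logarithmic derivative of a nonzero rational function tends to 0 at infinity. Hence, for these $i$, $a_i\ne0$ implies $\lambda_i=\lambda_*$. If $w_*$ is empty, the relation thus reads $y_{i_*}=0$, which is false.

Otherwise, let $\alpha$ be the first letter of $w_*$, and take $i=i_*^+$. Any $j$ with $j^+=i$ and $a_j\ne0$ has $\lambda_j=\lambda_*$, and so equals $i_*$. Then (4) gives
$$a_i'-\alpha t\,a_i+1=0.$$
A pole of $a_i$ would give $a_i'$ a pole of higher order, so $a_i$ is a polynomial. It is nonzero, so the left side has degree $\deg a_i+1\geq1$. This is a contradiction. ∎

Next, write $f_i(z)=\sum_\nu c_{i,\nu}z^\nu/\nu!$. We have
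$$c_{i,\nu}=\int_{T_k}\Big(-\tfrac12\Big(\lambda+\sum_j\alpha_ju_j^2\Big)\Big)^\nu du,\qquad\int_{T_k}\prod_ju_j^{n_j}\,du=\prod_{j=1}^k\frac1{\sum_{l\ge j}(n_l+1)}.\tag{5}$$
Suppose that $\lambda$ and the $\alpha_j$ are algebraic. Let $D$ be a positive integer such that $D\lambda/2$ and all $D\alpha_j/2$ are algebraic integers. By (5), the integer
$$D^L\operatorname{lcm}(1,\dots,2L+k)^k\tag{6}$$
is a common denominator of $c_{i,0},\dots,c_{i,L}$. It grows at most exponentially in $L$, by Chebyshev's bound $\log\operatorname{lcm}(1,\dots,n)=O(n)$. The Galois conjugates of $c_{i,\nu}$ are obtained by conjugating $\lambda$ and the $\alpha_j$ in (5), so they also grow at most exponentially.

A series $\sum c_\nu z^\nu/\nu!$ with algebraic coefficients is an *$E$-function* if it has these two growth properties and satisfies a linear differential equation over $\overline{\mathbb Q}(z)$. By (3), each $f_i$ with algebraic index is an $E$-function. We use the following result.

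**Theorem A.2** (Beukers [2006], Corollary 1.4). *Let $f$ be a vector of $E$-functions satisfying $f'=Af$, where $A$ is a matrix over $\overline{\mathbb Q}(z)$ with common denominator $T(z)$. Suppose that the entries of $f$ are linearly independent over $\overline{\mathbb Q}(z)$. If $\xi$ is algebraic and $\xi T(\xi)\ne0$, then the entries of $f(\xi)$ are linearly independent over $\overline{\mathbb Q}$.*

On a finite closed set of algebraic indices, (3) is such a system, and $T(z)$ divides $z$. Lemma A.1 and Theorem A.2 with $\xi=1$ show that the $f_i(1)$ are linearly independent over $\overline{\mathbb Q}$. Each $\rho_w$ is a nonzero algebraic number, so Theorem 4.3 follows. ∎

### A.4 Proof of Theorem 5.1

We first prove a bound for linear forms. All implied constants are absolute.

**Lemma A.3.** *Let $\mathcal I$ be a closed set of $m\ge2$ rational indices. Let $D\ge2$ be an integer such that, for every index in $\mathcal I$, the numbers $D\lambda/2$ and $D\alpha_j/2$ are integers and $|\lambda|+\sum_j\alpha_j\le D$. Put $B=m+\log D$. Let $a\in\mathbb Z^{\mathcal I}$ be nonzero, with entries at most $H$ in absolute value. Then $\Lambda=\sum_ia_if_i(1)$ is nonzero, and*
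$$-\log|\Lambda|\le O(m\log H)+\exp(O(m^4B)).$$

*Proof.* Since $\mathcal I$ is closed, $k_i<m$ for all $i$. We also have $|c_{i,\nu}|\le D^\nu$ and $f_i(1)\ge e^{-D}/m!$.

Let $C$ be a sufficiently large absolute constant. Let $h$ be the least positive integer such that $n=4mh$ satisfies
$$\log n\ge Cm^4B,\qquad n\log n\ge8\log H.\tag{7}$$
Put $M=mn-h$. Then $h\ge2m^2$, $n\ge12D+m$ and $2h\le n\le M$.

***Step 1: an auxiliary function.*** For integers $p_{ij}$, set
$$P_i=n!\sum_{j<n}p_{ij}\frac{z^j}{j!}\in\mathbb Z[z],\qquad R=\sum_iP_if_i=n!\sum_\nu r_\nu\frac{z^\nu}{\nu!},$$
so that $r_\nu=\sum_{i,j}\binom\nu jp_{ij}c_{i,\nu-j}$. We require $r_\nu=0$ for $\nu<M$. These are $M$ linear equations in $mn$ unknowns. After clearing denominators by (6), their coefficients are integers of absolute value at most some $A_0=\exp(O(mnB))$.

Siegel's lemma gives a nonzero integer solution with
$$\bar p:=\max|p_{ij}|\le(mnA_0)^{M/(mn-M)}.$$
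The exponent is at most $4m^2$. Thus,
$$\log\bar p=O(m^3nB),\qquad|r_\nu|\le m\bar p\,(2D)^\nu,\qquad\operatorname{ord}_0R\ge M.$$

Write (3) as $\theta f=Af$. For a row vector $Q$ over $\mathbb C(z)$, put $\nabla Q=\theta Q+QA$. Explicitly,
$$(\nabla Q)_i=\theta Q_i-(k_i+\lambda_iz)Q_i+\sum_{j:\,j^+=i}Q_j.\tag{8}$$
Then $\theta(Qf)=(\nabla Q)f$. Let $P^{(l)}=\nabla^lP$, where $P=(P_i)_i$. The vector $D^lP^{(l)}$ has entries in $\mathbb Z[z]$ of degree at most $n+l$. Also, $P^{(l)}f=\theta^lR$ vanishes to order at least $M$ at 0.

***Step 2: a zero estimate.*** We claim that $P^{(0)},\dots,P^{(m-1)}$ are linearly independent over $\mathbb C(z)$. Otherwise, for some $1\le r<m$, the vectors $P^{(0)},\dots,P^{(r-1)}$ form a basis of a space $\mathcal V$ that is stable under $\nabla$.

Let $i$ be the earliest index that occurs as the last nonzero coordinate of a vector in $\mathcal V$. Consider $Q=\sum_{l<r}\beta_lP^{(l)}$, and require $Q_j=0$ for all $j>i$. This linear system in the $\beta_l$ has a nonzero solution, so its rank is less than $r$. By Cramer's rule, it has a nonzero polynomial solution of degree at most $(r-1)(n+m)$. For the resulting $Q$, the choice of $i$ gives $Q_i\ne0$, and
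$$\deg Q_i\le r(n+m),\qquad\operatorname{ord}_0(Qf)\ge M.$$

Put $\hat Q=Q/Q_i$. By (8), the vector $\nabla\hat Q+(k_i+\lambda_iz)\hat Q\in\mathcal V$ vanishes in every coordinate $j\ge i$. It is therefore zero. So $g=\hat Qf$ satisfies
$$\theta g=-(k_i+\lambda_iz)g.$$
The function $g$ is meromorphic, and it is nonzero by Lemma A.1. Comparing lowest-order terms at 0 gives $2\operatorname{ord}_0g=-k_i\le0$. Hence,
$$mn-h=M\le\operatorname{ord}_0(Qf)\le\deg Q_i\le(m-1)(n+m).$$
This implies $n\le h+m^2$, which contradicts $n=4mh$ and $h\ge2m^2$.

***Step 3: full rank at $z=1$.*** By Step 2, $W=\det(P^{(0)},\dots,P^{(m-1)})$ is a nonzero polynomial. Its degree is at most $mn+m^2$. By Cramer's rule, $Wf_i$ is a polynomial combination of the functions $\theta^lR$. Since $f_i(0)\ne0$, we get $\operatorname{ord}_0W\ge M$. Thus, $\omega=\operatorname{ord}_1W$ is at most $h+m^2$, and $(\theta^\omega W)(1)\ne0$.

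For any row vectors $Q^1,\dots,Q^m$,
$$\theta\det(Q^1,\dots,Q^m)=\sum_j\det(Q^1,\dots,\nabla Q^j,\dots,Q^m)-(\operatorname{tr}A)\det(Q^1,\dots,Q^m).$$
So $\theta^\omega W$ is a polynomial combination of determinants of vectors $P^{(l)}$ with $l\le m-1+\omega\le2h$. One of these determinants is nonzero at 1. Therefore, the integer vectors
$$v_l=D^lP^{(l)}(1),\qquad0\le l\le2h,$$
span $\mathbb Q^m$.

***Step 4: size estimates.*** Let $\|Q\|$ be the sum of the absolute values of all coefficients of all entries of $Q$. We have $\|P\|\le3m\bar p\,n!$. By (8), $\|P^{(l+1)}\|\le5n\|P^{(l)}\|$ for $l<2h$. So the entries of the $v_l$ are bounded in absolute value by a number $U\geq1$ with
$$\log U\le(n+2h)\log n+O(m^3nB).$$

Next, for $l\le2h$,
$$|v_lf(1)|=D^l|(\theta^lR)(1)|\le D^{2h}\,n!\,m\bar p\sum_{\nu\ge M}\frac{(2D)^\nu(2\nu)^{2h}}{\nu!}.$$
Consecutive terms have ratio at most $2eD/M\le1/2$. Also, $M!\ge(n/e)^M$. Hence, $|v_lf(1)|\le V$ for a number $V$ with
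$$\log V\le(n+2h-M)\log n+O(m^3nB).$$

***Step 5: the lower bound.*** By Step 3, we can choose $m-1$ of the $v_l$ that form a nonsingular integer matrix together with $a$. Its determinant has absolute value at least 1. Cramer's rule gives, for any $i$,
$$\frac{e^{-D}}{m!}\le f_i(1)\le m!\,\big(U^{m-1}|\Lambda|+HU^{m-2}V\big).\tag{9}$$
Since $(m-1)(n+2h)-M=-n+(2m-1)h\le-n/2$, we have
$$\log(HU^{m-2}V)\le\log H-\tfrac12n\log n+O(m^4nB)\le-\tfrac14n\log n,$$
where the last step uses (7). For large $C$, the second term on the right of (9) therefore contributes at most half of the left side. Thus, $\Lambda\neq0$ and $-\log|\Lambda|\le O(mn\log n)$. The minimality of $h$ gives $n\log n\le O(\log H)+\exp(O(m^4B))$, which proves the lemma. ∎

Now let $\Psi$ be $\Psi_X$ or $\Phi_X$, and suppose $G(\Psi)\neq0$. By Lemma 4.2,
$$G(\Psi)=\sum_w\kappa_w\rho_wf_{(0,w)}(1).$$
By Lemma 4.1, there are $2^{\mathrm{poly}(s)}$ pairs consisting of a term and a flag. Each word and each $\rho_w$ is rational of size $\mathrm{poly}(s)$, since the points $o_j$ are found by linear algebra.

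Take a closed set containing these indices, with at least two elements, and clear the denominators of the $\rho_w$. Lemma A.3 applies with
$$m\le2^{\mathrm{poly}(s)},\qquad\log D\le2^{\mathrm{poly}(s)},\qquad\log H\le b+2^{\mathrm{poly}(s)}.$$
The cleared denominator has $2^{\mathrm{poly}(s)}$ bits, so we obtain the claimed bound for $G(\Psi)$. The bound for $[\![X]\!]$ follows because $|G(\Phi_X)|\le2^{b+\mathrm{poly}(s)}$. ∎

### A.5 Proof of Theorem 5.2

If $\operatorname{sig}\Psi=0$, then $G(\Psi)=0$ by Lemma 4.2. Otherwise, $G(\Psi)\ne0$ by Lemma A.3. By Theorem 5.1, the loop in SIGN then stops with $L=O(N)$, and it returns the correct sign. The correctness of VERIFY follows from Lemma 4.1.

Signatures are computed by enumerating terms and flags, in time $2^{\mathrm{poly}(s)}\mathrm{poly}(b)$. To approximate $f_{(0,w)}(1)$, we truncate its Taylor series after degree $L'\ge6\sum_j\alpha_j$. By (5), the error is at most $2^{-L'}$. Thus, $L'=L+b+2^{\mathrm{poly}(s)}$ suffices for the whole sum.

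For the empty word, $c_{i,\nu}=(-\lambda_i/2)^\nu$. For other words, (3) gives the recurrence
$$(2\nu+k_i)\,c_{i,\nu}=c_{i^+,\nu}-\lambda_i\nu\,c_{i,\nu-1},$$
whose last term is absent for $\nu=0$. By (5) and (6), these rationals have size polynomial in $L'$ and $s$. The total time is therefore polynomial in $N$. ∎

### A.6 Proof of Theorem 5.3

Cut $K$ and $K'$ into convex polytopes with algebraic vertices and disjoint interiors. Their flags have algebraic words. Lemma 4.2 and Theorem 4.3 show that (1) implies (2). They also show that the signature does not depend on how the sets were cut.

Assume (2). By Lemma 4.2, $\mathbf 1_K-\mathbf 1_{K'}$ is almost everywhere a signed sum of indicators of orthoschemes, in which each word occurs equally often with each sign. Pair each positive orthoscheme $A_i$ with a negative one that has the same word. The latter is $g_iA_i$ for an orthogonal map $g_i$, which gives (3).

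Integrating the identity in (3) gives (4), and (1) is a special case of (4). ∎

### A.7 Proof of Theorem 5.4

***Membership.*** Let $\mathcal X$ be the set of expressions that occur as $X\ge0$ or $X^{-1}$. The instance has a tie if and only if $\operatorname{sig}\Psi_X=0$ for some $X\in\mathcal X$. Indeed, a tie gives such an $X$ by Lemma 4.1 and Eq. (1). Conversely, an innermost such $X$ is defined and has value zero.

Write $\operatorname{sig}\Psi_X=\sum_w\kappa_{X,w}[w]$. Then there is a tie exactly when
$$\prod_{X\in\mathcal X}\ \sum_w\kappa_{X,w}^2=0.$$
Each inner sum equals $\sum n_\tau n_{\tau'}\sigma(\varphi)\sigma(\varphi')$. Here $\tau,\tau'$ range over terms, and $\varphi,\varphi'$ range over flags of $K_\tau,K_{\tau'}$ with nonzero signs and equal words.

Encode each face by the set of all inequalities that are tight on it. This gives each flag a unique encoding of polynomial length. Linear programming checks in polynomial time whether a string encodes a flag. Linear programming and linear algebra then give its sign and word. Expanding the product yields a $\mathsf{GapP}$ function.

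***Hardness.*** Every $\mathsf{GapP}$ function is a difference of two $\#\mathsf P$ functions. By the parsimonious Cook–Levin reduction, it is $\mathsf{C_=P}$-hard to test whether two CNF formulas have equally many satisfying assignments. Adding variables that are forced to be true, we may assume that both have $d$ variables.

In each formula, replace literals by $\pm x_i$, disjunctions by $\max$, and conjunctions by $\min$. The result is computed by a ReLU network of polynomial size. If no $x_i$ is zero, its value is positive exactly when the signs of $x$ satisfy the formula. Truncate each $x_i$ to $[-1,1]$, so that the signs are uniform. The two acceptance probabilities are then the two counts divided by $2^d$. ∎

### A.8 Proof of Theorem 6.1

The rules of Section 4.2 apply unchanged, with the new densities included in $G$. We must find the sign of a rational combination of integrals
$$\int_Ke^{-|x|^2/2}\,e^{-\ell(v)}\,dx\,dv.$$
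Here $x$ lists the Gaussian draws, $v$ lists the other continuous draws, and $\ell(v)$ is the sum of the exponential ones. The rational polyhedron $K$ lies in the support of the draws, so it is bounded in $x$.

***Eliminating $v$.*** Call a function *elementary* if it is a finite sum of terms $q\,e^{\ell}\,\mathbf 1_K$, where $q$ is a polynomial, $\ell$ is affine, $K$ is a polyhedron, and all three are rational. We claim that integrating an integrable elementary function in one variable gives, almost everywhere, a computable elementary function.

Each constraint that involves the variable bounds it by an affine function of the others. Cut the space of the other variables into rational polyhedra on which these bounds have a fixed order and the remaining constraints have fixed truth values. Between consecutive bounds, the integrand is an exponential polynomial. It has an antiderivative of the same form, which we evaluate at the bounds. On an unbounded interval, integrability forces the terms that do not decay to cancel, and the rest contribute zero at infinity. This proves the claim.

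Apply the claim to $e^{-\ell(v)}\mathbf 1_K$ for each coordinate of $v$. Then complete the square in $x$, translate, and apply Lemma 4.2. On each orthoscheme, substitute $x=\sum_ju_j(o_j-o_{j-1})$. We obtain a rational combination of numbers
$$e^r\int_{T_k}\prod_ju_j^{n_j}e^{-\alpha_ju_j^2/2}\,du,\tag{10}$$
with rational $r$ and rational $\alpha_j>0$.

***Removing the monomials.*** Let $\mathcal M$ be the $\mathbb Q[t]$-span of the $y_i$ with rational indices and $\lambda_i\ge0$. We claim that $\int_0^tu^ny_i(u)\,du$ is a computable element of $\mathcal M$ whenever $i=(\lambda,w)$ has $\lambda>0$.

For $n=0$, the integral is $y_{(0,\lambda w)}$, where $\lambda w$ is $w$ with the letter $\lambda$ prepended. For $n\ge1$, Eq. (3) gives
$$\lambda t^ny_i=-(t^{n-1}y_i)'+(n-1)t^{n-2}y_i+t^{n-1}y_{i^+}.$$
The boundary term at 0 is rational and $1\in\mathcal M$, so the claim follows by induction on $n$.

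Multiplication by $e^{-\alpha t^2/2}$ sends $y_{(\lambda,w)}$ to $y_{(\lambda+\alpha,w)}$. We can therefore evaluate (10) from the innermost integral outward while staying in $\mathcal M$. Setting $t=1$ and absorbing $e^r$ into $\lambda$, we express the original quantity as a computable rational combination of values $f_i(1)$ with distinct rational indices. By Theorem 4.3, it is zero exactly when all coefficients are zero. Otherwise, numerical evaluation finds its sign. ∎

### A.9 Proof of Theorem 6.2

Gaussian measures of rational polyhedra can be approximated to any precision. It therefore suffices to decide whether a rational polynomial in the measures of the path polyhedra is zero.

Put $I_w=f_{(0,w)}(1)$. By (2), a full-dimensional polyhedron has standard Gaussian measure
$$\sum_{\varphi=(F_0,\dots,F_k)}\sigma(\varphi)\,(2\pi)^{-k/2}\,\rho_{w(\varphi)}\,\angle(F_k)\,I_{w(\varphi)}.$$
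Here $\angle(F)$ is the standard Gaussian measure of $\operatorname{rec}F$ within the direction space of $F$.

In the first class, the polyhedra are products of intervals, so $\rho_w$ and $\angle(F_k)$ are rational. In the second class, only finitely many direction spaces and recession cones occur. Moreover, $\rho_w^2$ is the Gram determinant of a rational basis of the orthogonal complement of that direction space. So $\rho_w$ is a computable rational multiple of one of finitely many fixed square roots. In both cases, there is a fixed finite tuple $\xi$ of reals such that each measure is a computable rational polynomial in $\xi$ and the $I_w$.

Splitting $T_k\times T_l$ according to the order of the coordinates shows that $I_wI_{w'}$ is the sum of $I_u$ over the shuffles $u$ of $w$ and $w'$, counted with multiplicity. Thus, $[w]\mapsto I_w$ is a homomorphism from the shuffle algebra on the positive rationals into $\mathbb R$. It is injective by Theorem 4.3. By Radford [1979], the shuffle algebra over $\mathbb Q$ is the polynomial algebra on the Lyndon words. So the values $I_w$ at Lyndon words are algebraically independent over $\mathbb Q$. Every other $I_w$ is a polynomial in them, which can be found by enumeration in the shuffle algebra.

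For a finite set $S$ of Lyndon words, let $I_S$ be the tuple of their values. Let $t(S)$ be the transcendence degree of $\mathbb Q(I_S,\xi)$ over $\mathbb Q(I_S)$. It is a nonnegative integer that cannot increase as $S$ grows. Choose $S_0$ to minimize it.

For every finite $S\supseteq S_0$, the field $\mathbb Q(I_S,\xi)$ has transcendence degree $|S|+t(S_0)$ over $\mathbb Q$. Hence, the Lyndon values outside $S_0$ are algebraically independent over $\mathbb Q(I_{S_0},\xi)$.

Now write the given quantity as a polynomial in the Lyndon values outside $S_0$, with coefficients that are polynomials in $(I_{S_0},\xi)$. It is zero exactly when every coefficient lies in the ideal of rational polynomial relations among $(I_{S_0},\xi)$. This ideal does not depend on the instance, and it is finitely generated by Hilbert's basis theorem. An algorithm that contains a Gröbner basis of it decides membership. ∎
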